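# Combining Continuous-Time Prior Knowledge and Sampled Data: How Many Samples Are Needed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Physical knowledge about a plant usually concerns its differential equations, while data are sampled. We determine how many samples such knowledge saves. We consider a linear plant with $n$ states in which $r<n$ equations are entirely unknown. The known part is assumed controllable from these equations, with smallest controllability index $\nu$. For a single input, every sampling period, and almost every plant and initial state, exact state samples over $N$ periods of a step response determine the plant if and only if $N\ge\max\{r+1,\lfloor n/\nu\rfloor\}$. Neither derivative measurements nor a bandwidth bound are needed. With $m$ inputs and equal controllability indices, $r+m$ periods suffice for almost every plant and initial state, whereas the same prior knowledge on a discrete-time model requires $n+m$.

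For $\nu\ge2$, we give a rational reconstruction formula that uses fewer than $n/\nu+2\sqrt{n/\nu}+m+2$ periods. It applies to every plant whose modes are all excited by the step, for all sampling periods outside a discrete set. Under these conditions, it leads to a robust design that approaches the model-based $\mathcal H_2$-performance as the measurement noise tends to zero.

## I. Introduction

Prior knowledge should reduce the amount of data needed to control a plant. Berberich, Scherer and Allgöwer [1] express such knowledge by a linear fractional transformation (LFT), in which a known discrete-time system is interconnected with an unknown matrix $\Delta$. They then learn multipliers for $\Delta$ from a trajectory. If $\Delta$ is a full block acting on all $n$ states and $m$ inputs, it takes $n+m$ transitions to determine it, however few rows it has. The known equations hold for every $\Delta$ and therefore say nothing about it.

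In the motivating example of [1], however, the known equations are differential equations: angular velocities are the derivatives of angles. How many samples are needed if the LFT holds in continuous time and only the data are discrete? We show that the count $n+m$ then no longer applies. For instance, a single-input plant of any order that is controllable from its only unknown equation is generically determined by three state samples.

*Related work*

For unstructured discrete-time plants, $n+m$ transitions are necessary for identification [2] and, under controllability, attainable by online input design [3]. Discrete-time experiment design with prior knowledge is studied in [4]. Continuous-time data-driven designs use, for example, derivative samples with a sufficiently small sampling period [5], or filtered signals [6].

Phillips [7] and Blevins [8] showed that linear restrictions on a system matrix can resolve aliasing. Their starting point is the complete sampled transition matrix, which the rank condition in [2] does not provide for our short experiments. For unstructured autonomous systems, [9] proves identifiability from $n+1$ samples under assumptions that include distinct real eigenvalues. Sontag [10] proved that $2p+1$ generic experiments suffice for $p$ identifiable parameters. This does not cover equally spaced samples, and here $p$ grows with $n$.

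We borrow three ideas. Our uniqueness proof adapts tangency and trisecant arguments for secant varieties [11] to a transcendental parametrization. Our reconstruction applies the Ho–Kalman algorithm [12] to an enlarged Hankel matrix, as is done in two-dimensional harmonic retrieval [13], [14]. It also uses that a generator commutes with its transition operator, which is exploited for estimation in [15].

*Contribution*

We find the exact number of step response samples that determine almost every single-input plant with a given continuous-time LFT, under Assumption 1 below (Theorem 1). This number depends on the known part only through its dimensions and its smallest controllability index $\nu$. For $\nu\ge2$, we give an explicit reconstruction whose sample count has the same leading term and whose validity can be checked on the data (Theorem 2). For single-input second-order systems, no rational formula works with a shorter step response (Proposition 1). The reconstruction also yields a multiplier in the sense of [1], and thus a design based on linear matrix inequalities (LMIs) for noisy samples (Theorem 3).

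*Outline*

Section II states the problem, and Section III proves the sample threshold. Sections IV and V derive multipliers and controllers. Section VI gives the lower bound for rational formulas, Section VII contains examples, and Section VIII concludes.

*Notation*

We write $e_i$ for unit vectors, $\|\cdot\|$ for the Euclidean and spectral norms, $\mathrm dF$ for a Jacobian, and $\mathrm{He}(M)=M+M^\top$. "Almost every" refers to Lebesgue measure. We repeatedly use that a nonzero analytic function on a connected open set vanishes only on a nowhere dense null set.

## II. Problem setup

We consider the LFT

$$
\dot x=Ax+Bu+B_ww,\qquad w=\Delta z,\qquad z=\begin{bmatrix}x\\u\end{bmatrix},\tag{1}
$$

with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $w\in\mathbb R^r$. The matrices $A,B,B_w$ are known, and $\Delta\in\mathbb R^{r\times(n+m)}$ is arbitrary. We write $[A_\Delta\ B_\Delta]=[A\ B]+B_w\Delta$. An uncertainty channel $z=C_zx+D_zu$ as in [1] gives a subfamily of (1), by absorbing $[C_z\ D_z]$ into $\Delta$.

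*Prior knowledge on the plant*

**Assumption 1.** $B_w$ has full column rank, $1\le r<n$, and $(A,B_w)$ is controllable.

Let $\nu_1\ge\dots\ge\nu_r$ be the controllability indices of $(A,B_w)$, and set $\nu=\nu_r$. The indices sum to $n$, so $\nu_1\ge2$.

After a known change of state coordinates and a known affine bijection of $\Delta$, the pair $(A,B_w)$ is in Brunovský form [16]. That is, it consists of $r$ integrator chains of lengths $\nu_i$, and $w_i$ enters the last equation of chain $i$. We use these coordinates throughout. Let $S$ select all states except the last one of each chain. Then $\ker S=\operatorname{im}B_w$, and the prior knowledge says precisely that

$$
S[A_\Delta\ B_\Delta]=S[A\ B].\tag{2}
$$

**Example 1.** For a system $y^{(\nu)}=\Delta z$ with $y\in\mathbb R^r$ and state $(y,\dots,y^{(\nu-1)})$, all indices equal $\nu$. Mechanical systems with measured positions and velocities have $\nu=2$. The flexible satellite in [1, Example 1] is of this form with $n=4$, $r=2$, $m=1$.

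*The experiment*

Fix a sampling period $h>0$. We apply $u=e_1$ for $N$ periods, followed by $e_2,\dots,e_m$ for one period each. For $m=1$, this is a step response. The samples $x_k=x(kh)$, $0\le k\le N+m-1$, satisfy

$$
x_{k+1}=\Phi x_k+\Gamma u_k,\qquad \Phi=e^{hA_\Delta},\quad \Gamma=GB_\Delta,\quad G=\int_0^he^{tA_\Delta}\,dt.\tag{3}
$$

We say that the samples *determine* $\Delta$ if no other real matrix in (1) produces them.

For comparison, consider a discrete-time LFT

$$
x_{k+1}=\bar Ax_k+\bar Bu_k+\bar B_w\Delta z_k.\tag{4}
$$

Adding to $\Delta$ a matrix that annihilates all $z_k$ leaves its data unchanged. Hence (4) requires at least $n+m$ transitions.

## III. The number of samples needed

In this section, we parametrize the step response by its modes and derive the sample threshold. Until Corollary 1, let $m=1$ and define

$$
\theta=(\Delta,x_0),\qquad F(\theta)=(x_0,\dots,x_N),\qquad p=r(n+1)+n,\qquad q=n(N+1).
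$$

The map $F:\mathbb R^p\to\mathbb R^q$ extends to an entire map on $\mathbb C^p$.

### A. Modal coordinates

Call $\theta\in\mathbb C^p$ *regular* if $A_\Delta$ has distinct nonzero eigenvalues and $(A_\Delta,x_0-\bar x)$ is controllable, where $\bar x=-A_\Delta^{-1}B_\Delta$. Define

$$
V(\lambda)=\operatorname{diag}_{i=1}^r\big([1\ \lambda\ \cdots\ \lambda^{\nu_i-1}]^\top\big).
$$

Since $SA$ has full row rank, we can fix $x_*$ with $S(Ax_*+B)=0$.

**Lemma 1.** *The regular parameters form a dense open subset of $\mathbb C^p$. Near each of them, there are holomorphic coordinates $\lambda_1,\dots,\lambda_n\in\mathbb C$ and $c_0,\dots,c_n\in\mathbb C^r$ such that, with $\lambda_0=0$,*

$$
x(t)=x_*+\sum_{j=0}^nV(\lambda_j)c_je^{\lambda_jt}.\tag{5}
$$

*The coordinates that occur fill a dense open subset of $\mathbb C^p$. They determine $\theta$, and $\theta$ determines them up to the order of the pairs $(\lambda_j,c_j)$, $j\ge1$.*

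The proof is in Appendix A. Now define

$$
f_i(\lambda)=\big(\lambda^ae^{kh\lambda}\big)_{0\le a<\nu_i,\ 0\le k\le N},\qquad \mathbf f(\lambda)=\operatorname{diag}_{i=1}^r\big(f_i(\lambda)\big)\in\mathbb C^{q\times r}.
$$

If the entries of the samples are sorted by chain, (5) becomes

$$
F=\text{const}+\sum_{j=0}^n\mathbf f(\lambda_j)c_j.\tag{6}
$$

In modal coordinates, the Jacobian is therefore

$$
\mathrm dF=\big[\mathbf f(\lambda_0)\ \cdots\ \mathbf f(\lambda_n)\ \ \mathbf f'(\lambda_1)c_1\ \cdots\ \mathbf f'(\lambda_n)c_n\big].\tag{7}
$$

To find its rank, we use a classical bound [17, Part V, Problem 75].

**Lemma 2.** *Let $a_k$ be distinct reals and let $p_k$ be real polynomials, not all zero, with $\deg p_k<n_k$. Then the finite sum $\sum_kp_k(t)e^{a_kt}$ has fewer than $\sum_kn_k$ real zeros, counted with multiplicity.*

Hence Hermite interpolation at real nodes by the entries of $f_i$ is uniquely solvable. With $d_i=\nu_i(N+1)-(n+1)$, this gives the following property.

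> **(H)** Let $d_i\ge0$ and let $\lambda_0,\dots,\lambda_n$ be real and distinct. Then $f_i(\lambda_0),\dots,f_i(\lambda_n)$, together with at most $d_i$ of the vectors $f_i'(\lambda_j)$, are linearly independent.

By analyticity, the same holds on a dense open set of complex $(\lambda_1,\dots,\lambda_n)$.

**Remark 1.** Sampling leaves no equation known. Suppose $g^\top\Phi=g^\top\bar A$ for all $\Delta$ in a nonempty open set, and hence for all complex $\Delta$. Applying this to the eigenvectors in (5) gives $(e^{h\lambda}g^\top-g^\top\bar A)V(\lambda)\equiv0$, so $g=0$. A model (4) with $\operatorname{rank}\bar B_w<n$, such as the one used for the satellite in [1], can thus only approximate the sampled family (3).

### B. A sharp threshold

**Theorem 1.** *Suppose Assumption 1 holds and $m=1$. Fix any $h>0$ and let*

$$
N^\star=\max\{r+1,\lfloor n/\nu\rfloor\}.
$$

*If $N\ge N^\star$, the samples determine $\Delta$ for almost every $(\Delta,x_0)$. If $N<N^\star$, then for almost every $(\Delta,x_0)$ a continuum of matrices produces the same samples.*

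*Proof.* We have $q-p=nN-r(n+1)$. Since $r<n$, this is positive for $N\ge r+1$ and negative otherwise. Moreover, all $d_i$ are nonnegative if and only if $N\ge\lfloor n/\nu\rfloor$.

Let $N<N^\star$. Then either $q<p$, or the $n+1$ vectors $f_r(\lambda_j)$ are dependent. By (7) and density, $\mathrm dF$ has rank less than $p$ everywhere. Its rank is maximal, and hence locally constant, at almost every real point. By the constant rank theorem, such a point lies on a curve along which $F$ is constant. Since $x_0$ is a sample, $\Delta$ varies along this curve.

Now let $N\ge N^\star$. Then all $d_i\ge0$ and $\sum_id_i=q-p+n>n$. In particular, $d_1\ge2$.

*Step 1: $\mathrm dF$ is generically injective.* Take distinct real nodes $\lambda_j$. Choose $c_1,\dots,c_n$ among the unit vectors, using $e_i$ at most $d_i$ times. After reordering its columns, (7) is block diagonal, and each block has full column rank by (H). Some $p\times p$ minor of (7) is thus a nonzero entire function of $(\lambda,c)$. By Lemma 1 and analyticity, $\mathrm dF$ is injective on a dense open set of parameters.

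*Step 2: Non-uniqueness would give a second analytic branch.* Suppose that the real parameters whose samples have a second preimage do not form a null set. The set

$$
\{(\theta,\tilde\theta)\in\mathbb R^{2p}\mid F(\theta)=F(\tilde\theta),\ \theta\ne\tilde\theta\}
$$

is semianalytic, and hence a countable union of analytic manifolds [18]. By Sard's theorem, the projection onto $\theta$ is a submersion at some point of one of them. So there is an analytic map $\psi$ on an open set with

$$
F(\psi(\theta))=F(\theta),\qquad \psi(\theta)\ne\theta.\tag{8}
$$

Extend $\psi$ holomorphically to a small complex ball on which (8) remains true. Wherever $\mathrm dF(\theta)$ is injective, the chain rule shows that $\mathrm d\psi(\theta)$ is invertible and that

$$
\mathcal T(\theta):=\operatorname{im}\mathrm dF(\theta)=\operatorname{im}\mathrm dF(\psi(\theta)).\tag{9}
$$

We may therefore pass to a smaller ball on which $\psi$ is biholomorphic and on which $\theta$ and $\psi(\theta)$ avoid any given closed nowhere dense set. In particular, both are regular, with modal coordinates $(\lambda,c)$ and $(\tilde\lambda,\tilde c)$. We may also assume the following at both points:

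- $\mathrm dF$ is injective;
- all independence statements in (H) hold;
- for $j\ge1$, the first entry of $c_j$ is nonzero and $e^{h\lambda_j}\ne1$.

*Step 3: Scaling one mode.* Fix $j\ge1$ and replace $c_j$ by $(1+t)c_j$ for small complex $t$. By (7), the space $\mathcal T$ does not change. By (9), it contains $\operatorname{im}\mathbf f(\tilde\lambda_l(t))$ for all $l$ and $t$.

If some $\tilde\lambda_l(t)$ were nonconstant, the identity theorem would give $\operatorname{im}\mathbf f(\lambda)\subseteq\mathcal T$ for all $\lambda\in\mathbb C$. These images span $\mathbb C^q$, because the entries of each $f_i$ are linearly independent functions. This contradicts $\dim\mathcal T=p<q$.

Hence all $\tilde\lambda_l(t)$ are constant. Differentiating (8) with respect to $t$ and using (6) gives $\mathbf f(\lambda_j)c_j=\sum_{l=0}^n\mathbf f(\tilde\lambda_l)\,\partial_t\tilde c_l$. The first block of this equation yields

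$$
f_1(\lambda_j)=\sum_{l=0}^n\alpha_lf_1(\tilde\lambda_l).\tag{10}
$$

This holds at every point of the ball. The coefficients $\alpha_l$ are unique and holomorphic, since the vectors on the right are independent.

*Step 4: The modes coincide.* Use $(\tilde\lambda,\tilde c)$ as independent variables and differentiate (10) with respect to $\tilde\lambda_l$, $l\ge1$. This gives

$$
\alpha_lf_1'(\tilde\lambda_l)\equiv\frac{\partial\lambda_j}{\partial\tilde\lambda_l}\,f_1'(\lambda_j)\quad\text{modulo }\operatorname{span}\{f_1(\tilde\lambda_0),\dots,f_1(\tilde\lambda_n)\}.
$$

If two of $\alpha_1,\dots,\alpha_n$ were nonzero, two of the vectors $f_1'(\tilde\lambda_l)$ would be dependent modulo this span. This contradicts (H), since $d_1\ge2$. Thus $f_1(\lambda_j)=\alpha_0f_1(0)+\alpha_lf_1(\tilde\lambda_l)$ for some $l\ge1$. As $\nu_1\ge2$, four entries of this equation read

$$
1=\alpha_0+\alpha_l,\qquad e^{h\lambda_j}=\alpha_0+\alpha_le^{h\tilde\lambda_l},\qquad \lambda_j=\alpha_l\tilde\lambda_l,\qquad \lambda_je^{h\lambda_j}=\alpha_l\tilde\lambda_le^{h\tilde\lambda_l}.
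$$

The last two give $e^{h\tilde\lambda_l}=e^{h\lambda_j}$. This value is not $1$, so the first two give $\alpha_l=1$. Hence $\lambda_j=\tilde\lambda_l$.

Since $j$ was arbitrary, the two sets of modes agree. For each $i$, the vectors $f_i(\lambda_0),\dots,f_i(\lambda_n)$ are independent, so the coefficients in (6) agree as well. Lemma 1 gives $\psi(\theta)=\theta$, contradicting (8). ∎

The term $r+1$ in $N^\star$ comes from counting parameters. The term $\lfloor n/\nu\rfloor$ is a separate obstruction: the shortest chain must contain enough numbers to determine its $n+1$ modal amplitudes. Once both conditions hold, resolving aliasing costs no further sample.

**Corollary 1.** *Suppose Assumption 1 holds, and let $m\ge1$ and $h>0$. For almost every $(\Delta,x_0)$, the experiment with $N=N^\star$ determines $\Delta$. If all indices are equal, it lasts $r+m$ periods. Conversely, any fixed input that is held constant over each of fewer than $\max\{r+1,m\}$ periods fails for almost every $(\Delta,x_0)$.*

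*Proof.* By Theorem 1, the step determines $A_\Delta$ and $B_\Delta e_1$, and hence $\Phi$ and $G$. The remaining samples give the other columns of $GB_\Delta$. The matrix $G$ is invertible for $\Delta=0$ and thus for almost every $\Delta$. Equal indices give $n/\nu=r$ and $N^\star=r+1$.

With at most $r$ periods, there are fewer data entries than parameters, and the constant rank argument applies. With fewer than $m$ periods, some input direction is never used. ∎

In particular, for one input and equal indices, no fixed input sequence improves on the step.

## IV. Multipliers from prior knowledge and sampled data

Theorem 1 provides no algorithm, and its exceptional set could contain the structured plants of interest. In this section, we remove both drawbacks for $\nu\ge2$ by using a somewhat longer step.

### A. Reconstruction from exact samples

Choose an integer $2\le\beta\le\nu$ and set

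$$
\kappa=\Big\lceil\frac{\nu}{\nu-\beta+1}\Big\rceil,\qquad \ell=\Big\lceil\frac n\beta\Big\rceil,\qquad N=\kappa+\ell.\tag{11}
$$

Let $C$ select the first $\nu_i-\beta+1$ states of each chain. Then $CA^bB_w=0$ for $b\le\beta-2$, and so $CA_\Delta^b=CA^b$ for $b\le\beta-1$.

Let $v=A_\Delta x_0+B_\Delta e_1$ and $\delta_k=\Phi^kGv$. For $k<N$, these vectors are the measured increments $\delta_k=x_{k+1}-x_k$. Since $A_\Delta$ commutes with $\Phi$,

$$
Y_k:=C[\delta_k\ \ A\delta_k\ \cdots\ A^{\beta-1}\delta_k]=C\Phi^kR_0,\qquad R_0=[\delta_0\ \cdots\ A_\Delta^{\beta-1}\delta_0].\tag{12}
$$

Thus, prior knowledge turns one state trajectory into $\beta$ output trajectories of the same $n$-dimensional system. The block Hankel matrices $H=[Y_{k+l}]$ and $H_+=[Y_{k+l+1}]$, with $0\le k<\kappa$ and $0\le l<\ell$, are available from the samples. They factor as

$$
H=\mathcal O\mathcal R,\qquad H_+=\mathcal O\Phi\mathcal R,\tag{13}
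$$

where $\mathcal O$ stacks $C,\dots,C\Phi^{\kappa-1}$ and $\mathcal R=[R_0\ \cdots\ \Phi^{\ell-1}R_0]$.

Fix matrices $U_1,U_2$ with $n$ orthonormal columns each. The reconstruction has three steps, none of which uses $h$.

1. *Prolong the step response.* Set $H^\#=U_2(U_1^\top HU_2)^{-1}U_1^\top$. For $k\le n$, take $Y_k$ as the upper-left block of $(H_+H^\#)^kH$. Read off $\delta_k$, each entry of which occurs in $Y_k$ at a known position.

2. *Compute the sampled model.* With $D=[\delta_0\ \cdots\ \delta_{n-1}]$, set
$$
\Phi=[\delta_1\ \cdots\ \delta_n]D^{-1},\qquad \Gamma=[x_N\ \cdots\ x_{N+m-1}]-\Phi[x_{N-1}\ \cdots\ x_{N+m-2}].
$$

3. *Return to continuous time.* With $J=S\Phi B_w$, output
$$
(J^\top J)^{-1}J^\top S\,\big[A\Phi-\Phi A\quad A\Gamma+B-\Phi B\big].\tag{14}
$$

The next lemma, proved in Appendix B, shows when the three inverses exist.

**Lemma 3.** *Suppose Assumption 1 holds with $\nu\ge2$. Then $\mathcal O$, $\mathcal R$ and $D$ have rank $n$, and $J$ has rank $r$, in each of the following cases:*

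*(i) for every $(\Delta,x_0)$ with $(A_\Delta,v)$ controllable, and all $h>0$ outside a plant-dependent set that is finite in each bounded interval;*

*(ii) for every $h>0$ and almost every $(\Delta,x_0)$.*

**Theorem 2.** *Suppose Assumption 1 holds with $\nu\ge2$, and let $N$ be as in (11).*

*(a) If the three inverses exist for given samples, then every $\Delta$ that produces these samples equals (14).*

*(b) In both cases of Lemma 3, they exist if $U_1,U_2$ contain the $n$ leading left and right singular vectors of $H$.*

*(c) For a suitable $\beta$, we have $N<n/\nu+2\sqrt{n/\nu}+3$. One can take $N=r+2$ if all indices equal $2$, and $N\le4$ if $r=1$.*

*Proof.* (a) Take any $\Delta$ that produces the samples, with its factorization (13). If $U_1^\top HU_2$ is invertible, so are its square factors $U_1^\top\mathcal O$ and $\mathcal RU_2$. Hence $\mathcal RH^\#\mathcal O=I$ and $(H_+H^\#)^kH=\mathcal O\Phi^k\mathcal R$. Steps 1 and 2 therefore return the $\delta_k$, $\Phi$ and $\Gamma$ of this plant.

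From $\Phi A_\Delta=A_\Delta\Phi$ and $A_\Delta G=\Phi-I$, we get

$$
\Phi[A_\Delta\ B_\Delta]=[A_\Delta\Phi\quad A_\Delta\Gamma+B_\Delta].
$$

Multiplying by $S$ and using (2) on the right-hand side gives $J\Delta=S[A\Phi-\Phi A\ \ \ A\Gamma+B-\Phi B]$. This proves (a).

(b) By Lemma 3 and (13), $H$ has rank $n$, so the first inverse exists. As in (a), the computed $D$ and $J$ are then the true ones, which have full rank.

(c) Let $s=n/\nu$ and $\kappa_0=\lceil\sqrt s\rceil+1$. Then $\beta=\nu+1-\lceil\nu/\kappa_0\rceil$ lies in $[2,\nu]$ and gives $\kappa\le\kappa_0<\sqrt s+2$. Since $\beta>\nu(1-1/\kappa_0)$, we also have $n/\beta<s+\sqrt s$, so $\ell<s+\sqrt s+1$. For the two special cases, take $\beta=2$ and $\beta=\lfloor n/2\rfloor+1$, respectively. ∎

For a single-input plant started from rest, the condition in Lemma 3(i) is just controllability. Theorem 2 therefore also covers block-diagonal and repeated uncertainties as in [1], provided that $(A,B_w)$ satisfies its hypotheses.

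### B. Learning a multiplier from noisy samples

Suppose that we only have measurements $\hat x_k$ of the true plant $\Delta_{\rm tr}$, with $\|\hat x_k-x_k\|\le\bar d$. Let $\boldsymbol\Delta_{\rm com}$ be the set of all $\Delta$ whose samples, for some initial state, lie within $\bar d$ of the measurements. No bound on $\Delta$ is imposed.

Fix $U_1,U_2$ from the singular value decomposition of the measured Hankel matrix. Then run the reconstruction on balls $(M,\varepsilon)=\{M'\mid\|M'-M\|\le\varepsilon\}$, starting from $(\hat x_k,\bar d)$. Every operation is of one of three types.

- An affine map with known coefficients is applied to the centers. The new radius is the sum of the old radii, weighted by fixed bounds on the corresponding operator norms.
- The product of $(M_1,\varepsilon_1)$ and $(M_2,\varepsilon_2)$ is $(M_1M_2,\ \varepsilon_1\|M_2\|+\varepsilon_2\|M_1\|+\varepsilon_1\varepsilon_2)$.
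- The inverse of $(M,\varepsilon)$ is $(M^{-1},\ \varepsilon/(\sigma(\sigma-\varepsilon)))$ if $\sigma=\sigma_{\min}(M)>\varepsilon$. Otherwise, the procedure fails.

If the procedure returns $(\hat\Delta,\rho)$, define

$$
P_0=\begin{bmatrix}-I&\hat\Delta^\top\\ \hat\Delta&\rho^2I-\hat\Delta\hat\Delta^\top\end{bmatrix}.
$$

**Lemma 4.** *In the setting of Theorem 2, whenever the procedure succeeds,*

$$
[\Delta\ \ I]\,P_0\,[\Delta\ \ I]^\top\succeq0\qquad\text{for all }\Delta\in\boldsymbol\Delta_{\rm com}.\tag{15}
$$

*If the true plant satisfies the rank conditions of Lemma 3, there are $c,\bar d_0>0$ such that the procedure succeeds with $\rho\le c\bar d$ for all $\bar d\le\bar d_0$ and all admissible noise.*

The proof is in Appendix C. In particular, success certifies from the samples that no arbitrarily fast alias of the plant is consistent with them.

## V. Robust controller design using prior knowledge and samples

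For the design, we add a disturbance $B_dd$ to (1), which is absent during the experiment, and a performance output $z_p=C_px+D_pu$. The controller is a continuous-time feedback $u=Kx$. The remaining argument is the standard one, as in [1, Theorem 1].

**Theorem 3.** *Let $P_0$ be as in Lemma 4. Suppose there are $\mathcal X\succ0$, $L$, $\tau\ge0$ and $\gamma>0$ such that, with $\Xi=[\mathcal X\ L^\top]^\top$,*

$$
\begin{bmatrix}0&\Xi\\ \Xi^\top&\mathrm{He}([A\ B]\Xi)+B_dB_d^\top\end{bmatrix}+\tau\begin{bmatrix}I&0\\0&B_w\end{bmatrix}P_0\begin{bmatrix}I&0\\0&B_w\end{bmatrix}^\top\prec0,\tag{16}
$$

$$
\operatorname{tr}\big([C_p\ D_p]\,\Xi\,\mathcal X^{-1}\Xi^\top[C_p\ D_p]^\top\big)<\gamma^2.\tag{17}
$$

*Then $K=L\mathcal X^{-1}$ stabilizes (1) and gives $d\mapsto z_p$ an $\mathcal H_2$-norm below $\gamma$ for all $\Delta\in\boldsymbol\Delta_{\rm com}$.*

*Conversely, suppose that the true plant satisfies the rank conditions of Lemma 3 and that some static feedback stabilizes it with $\mathcal H_2$-norm below $\gamma$. Then (16) and (17) are feasible for all sufficiently small $\bar d$.*

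*Proof.* Multiply (16) by $[B_w\Delta\ \ I]$ from the left and by its transpose from the right. By (15),

$$
\mathrm{He}\big((A_\Delta+B_\Delta K)\mathcal X\big)+B_dB_d^\top\prec0.\tag{18}
$$

So the closed loop is stable and $\mathcal X$ bounds its controllability Gramian. Inequality (17) gives the norm bound.

For the converse, choose $K$ and $\mathcal X\succ0$ satisfying (17) and (18) for $\Delta_{\rm tr}$, with $L=K\mathcal X$. For $\tau>0$, a Schur complement shows that (16) is equivalent to

$$
\mathrm{He}\big([A_{\hat\Delta}\ B_{\hat\Delta}]\Xi\big)+B_dB_d^\top+\tau\rho^2B_wB_w^\top+\tau^{-1}\Xi^\top\Xi\prec0.
$$

For a fixed large $\tau$, this holds at $(\hat\Delta,\rho)=(\Delta_{\rm tr},0)$. It persists for small $\bar d$, because $\|\hat\Delta-\Delta_{\rm tr}\|\le\rho\le c\bar d$. ∎

Condition (16) is an LMI, and (17) becomes one after introducing a slack variable. Multipliers for further prior knowledge on $\Delta$ can be added to $\tau P_0$, as in [1].

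## VI. Limits of rational reconstruction

For second-order systems, Theorem 2 uses one period more than Theorem 1. No rational formula can avoid this.

**Proposition 1.** *Suppose Assumption 1 holds, $m=1$ and $h>0$. If a rational function of the step response samples $x_0,\dots,x_N$ is defined and equals $\Delta$ for all $(\Delta,x_0)$ in a nonempty open set, then $N\ge r+2$.*

*Proof.* Write the function as $Q/g$, with a polynomial matrix $Q$ and a scalar polynomial $g$. Then $Q(F)=g(F)\Delta$ for all complex parameters, and $g(F)\not\equiv0$. By Appendix A, $\Delta$ is a rational function of $(\lambda,c)$.

Let $\hat F(\lambda,c,\mu)$ arise from (6) by replacing each $e^{h\lambda_j}$, $j\ge1$, by a new variable $\mu_j$. These exponentials are algebraically independent over the rational functions of $(\lambda,c)$. Hence $Q(\hat F)=g(\hat F)\Delta$ and $g(\hat F)\not\equiv0$.

On a nonempty open set, $\hat F$ thus determines $\Delta$ and $x_0$, and locally $(\lambda,c)$. It then determines $\mu$ through $x_1$, since the vectors $V(\lambda_j)c_j$, $j\ge1$, form a basis. So $\hat F$ is locally injective, which requires $p+n\le q$. This means $nN\ge n(r+1)+r$, and so $N\ge r+2$. ∎

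## VII. Examples

### A. Mechanical systems and the satellite

Consider $\ddot y=\Delta z$, and partition $\Phi$ and $\Gamma$ according to $x=(y,\dot y)$. Equation (12) says that the position increments and the velocity increments are two outputs of the same discrete-time system. Formula (14) reduces to

$$
\Delta=\Phi_{12}^{-1}\,[\Phi_{21}\quad\Phi_{22}-\Phi_{11}\quad\Gamma_2].
$$

For $\ddot y=-\omega^2y+u$, we have $\Phi_{12}=\Gamma_2=\sin(\omega h)/\omega$, $\Phi_{21}=-\omega\sin(\omega h)$ and $\Phi_{11}=\Phi_{22}$. The formula returns $[-\omega^2\ \ 0\ \ 1]$ whenever $\sin(\omega h)\ne0$, however large $\omega h$ is.

The satellite of [1], with inertias $J_1,J_2>0$, stiffness $k>0$ and damping $b$, has the transfer function

$$
\frac{bs+k}{s^2\big(J_1J_2s^2+(J_1+J_2)(bs+k)\big)}
$$

from the torque to the instrument angle. There is no cancellation, so the plant is controllable. By Theorem 2, four periods of a step from rest determine it for all $h$ outside a discrete set, while (4) needs five. For a generic single-input structure with 50 degrees of freedom, Theorem 1 requires 51 periods, Theorem 2 requires 52, and (4) requires 101.

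### B. One unknown equation

To see how one sample can carry $n$ pieces of information about a single row, let $n$ be even and

$$
A=\operatorname{diag}_{j=1}^{n/2}\left(\frac{2\pi j}{h}\begin{bmatrix}0&-1\\1&0\end{bmatrix}\right),\qquad B_w=x_0=[1\ 0\ \cdots\ 1\ 0]^\top,\qquad u=0.
$$

Here we do not pass to Brunovský coordinates. The increment $x_1-x_0=\int_0^he^{-tA}B_ww(t)\,dt$ lists $n$ Fourier coefficients of $w$ on $[0,h]$. The known dynamics thus record the unknown signal between the samples. At $\Delta=0$, the Jacobian of $x_1$ with respect to the $n$ state coefficients of $\Delta$ is $\frac h2\operatorname{diag}(1,-1,\dots,1,-1)$, whose condition number is one for every $n$.

## VIII. Conclusion

Known differential equations save samples in a way that known difference equations do not. Under Assumption 1, we found the exact length of a step response that determines a generic single-input plant. For equal controllability indices, this length is independent of the state dimension. For $\nu\ge2$, a somewhat longer experiment admits an explicit reconstruction and a robust design.

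The optimal length for several inputs remains open; for equal indices, it lies between $\max\{r+1,m\}$ and $r+m$. Moreover, our noise guarantee is asymptotic. The constants in Lemma 4 depend on the plant and on $h$, and we have not bounded them uniformly in $n$.

## Appendix

### A. Proof of Lemma 1

Regularity is the nonvanishing of a polynomial in $\theta$. This polynomial is nonzero by pole placement for $(A,B_w)$. The chain structure gives $\ker S(\lambda I-A)=\operatorname{im}V(\lambda)$, and $V(\lambda)$ is injective.

Let $\theta$ be regular. By (2), every eigenvector of $A_\Delta$ for $\lambda_j$ lies in $\operatorname{im}V(\lambda_j)$, and $\bar x-x_*\in\ker SA=\operatorname{im}V(0)$. Hence there are unique vectors $c_j$ with

$$
\bar x=x_*+V(0)c_0,\qquad x_0-\bar x=\sum_{j=1}^nV(\lambda_j)c_j,
$$

where the sum is the decomposition into eigenvectors. This gives (5). All summands are nonzero by controllability, so $W=[V(\lambda_1)c_1\ \cdots\ V(\lambda_n)c_n]$ is invertible. Simple eigenvalues and their spectral projections are locally holomorphic in $\theta$, and therefore so is $(\lambda,c)$.

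Conversely, take distinct nonzero $\lambda_1,\dots,\lambda_n$ and vectors $c_j$ with $\det W\ne0$. These conditions define a dense open set. With $\Lambda=\operatorname{diag}_{j=1}^n(\lambda_j)$, put

$$
A'=W\Lambda W^{-1},\qquad \bar x=x_*+V(0)c_0,\qquad B'=-A'\bar x,\qquad x_0=\bar x+\sum_{j=1}^nV(\lambda_j)c_j.
$$

Then $SA'W=SW\Lambda=SAW$ and $SB'=-SAx_*=SB$. Thus $[A'\ B']=[A_\Delta\ B_\Delta]$ for a unique $\Delta$, and $(\Delta,x_0)$ is regular. This rational map inverts the previous one locally. ∎

### B. Proof of Lemma 3

The four matrices are entire functions of $(h,\Delta,x_0)$. It thus suffices to show, for each matrix separately, that it has full rank for one $h$ in case (i) and for one $(\Delta,x_0)$ in case (ii).

Only $\mathcal O$ and $\mathcal R$ need attention. Indeed, $D$ is the matrix $\mathcal R$ for $\beta=1$ and $\ell=n$, to which the argument below also applies. For $\beta=2$, the matrix $\mathcal O$ stacks $S$ and $S\Phi$. Since $SB_w=0$, its injectivity implies that of $J$.

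Suppose $\mathcal O\xi=0$, and let $y_i(t)$ be the first state of chain $i$ in $e^{tA_\Delta}\xi$. The other states of that chain are its derivatives. Counted with multiplicity, $y_i$ has at least $\kappa(\nu_i-\beta+1)\ge\nu_i$ zeros in $[0,\kappa h]$.

Similarly, $\mathcal R=G\mathcal R'$, where $\mathcal R'$ has the columns $A_\Delta^b\Phi^lv$ for $b<\beta$ and $l<\ell$. If $\eta^\top\mathcal R'=0$, then $\varphi(t)=\eta^\top e^{tA_\Delta}v$ has at least $\beta\ell\ge n$ zeros in $[0,\ell h]$.

(i) Suppose that such real unit vectors $\xi$ exist along a sequence $h\to0$. By Rolle's theorem, each $y_i^{(a)}$ with $a<\nu_i$ has a zero in $[0,\kappa h]$. Every limit point of the vectors $\xi$ is therefore zero, which is impossible. In the same way, a limit point of unit vectors $\eta$ would satisfy $\eta^\top A_\Delta^av=0$ for all $a<n$, contradicting controllability. Finally, $G$ is invertible for small $h$.

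(ii) For $\mathcal O$, take $\Delta=0$. Then $y_i$ is a polynomial of degree below $\nu_i$, so $y_i\equiv0$ and $\xi=0$. For $\mathcal R$, choose $\Delta$ such that $A_\Delta$ has distinct nonzero real eigenvalues, and $x_0$ such that $(A_\Delta,v)$ is controllable. Then $G$ is invertible, and Lemma 2 gives $\varphi\equiv0$, so $\eta=0$. ∎

### C. Proof of Lemma 4

Each rule returns a ball that contains all results of the operation on its argument balls. For inversion, this follows from $\sigma_{\min}(M')\ge\sigma-\varepsilon$ and $M'^{-1}-M^{-1}=M'^{-1}(M-M')M^{-1}$.

Let $\Delta\in\boldsymbol\Delta_{\rm com}$. Its exact samples lie in the initial balls. If the procedure succeeds, the three inverses exist for these samples, and the output (14) lies in $(\hat\Delta,\rho)$. By Theorem 2(a), this output is $\Delta$. Hence $\|\Delta-\hat\Delta\|\le\rho$, which is (15).

For the second claim, let $\hat H$ and $H$ be the measured and the true Hankel matrix. The first inversion has the center $U_1^\top\hat HU_2$ and a radius $O(\bar d)$. The smallest singular value of this center is $\sigma_n(\hat H)\ge\sigma_n(H)-O(\bar d)$. So the inversion succeeds for small $\bar d$, with a bounded center and a radius $O(\bar d)$. Affine maps and products preserve these two properties.

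The ball entering the second inversion therefore has radius $O(\bar d)$ and contains the true $D$, which is invertible and independent of $U_1,U_2$. This inversion thus succeeds with the same two properties. The same argument then applies to $J^\top J$. All constants are uniform in the noise, and so $\rho=O(\bar d)$. ∎
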